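\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\hs}{\mathsf{h}}
\newcommand{\is}{\mathsf{i}}
\allowdisplaybreaks

\begin{document}
\title{Fundamental Limits of Identification Systems With Secret Binding Against an Eavesdropper Holding Unlabeled Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider biometric identification with chosen secrets and noisy enrollment when an eavesdropper has scans of everybody but does not know whose they are. Yachongka and Yagi (2019) found the capacity region when only templates are exposed, and Kittichokechai and Caire (2015) treated an eavesdropper who has a scan of the targeted individual. Our eavesdropper holds the database and a fixed number $K$ of galleries. Each gallery is an independently shuffled list of scans, taken through the same channel, of a population that contains all enrolled individuals. For discrete memoryless sources and channels and under weak secrecy, we give a single-letter capacity region of identification, secrecy, template, and privacy-leakage rates. It is a union of two regions and can be nonconvex. When the galleries cover just the enrolled individuals, two galleries can make the largest secrecy rate strictly increase with the identification rate. Once the population rate reaches the mutual information between the bio-data and one scan, the galleries cause no loss, whatever $K$ is. The main tool is a formula for the information that shuffled galleries carry about an arbitrary encoding of the bio-data.
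\end{abstract}

\section{Introduction}

A biometric identification system (BIS) receives a scan with no name attached and finds its owner among the enrolled individuals. Willems et al.\ \cite{willems} determined how many individuals a discrete memoryless BIS can distinguish, and Tuncel \cite{tuncel} found how this number depends on the rate of the stored templates.

Ignatenko and Willems \cite{iw} asked the BIS to return a secret key as well, and obtained the trade-off among identification, secrecy, and privacy-leakage rates. G\"unl\"u and Kramer \cite{gk} treated noisy enrollment for one individual. Yachongka and Yagi combined noisy enrollment with identification and a template constraint, both for generated secrets \cite{vygs} and for chosen secrets \cite{vy}. The latter system is called the CS-BIS. Later work covers Gaussian sources \cite{vyo} and correlated keys \cite{vycor}. Kittichokechai and Caire \cite{kc} gave the eavesdropper side information, namely a noisy scan of the individual under attack, and found the capacity region for generated secrets and noiseless enrollment. In all of these regions, enrolling more individuals never raises the largest secrecy rate.

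An eavesdropper's scans, however, are often as nameless as the one that the BIS receives. Camera footage of a crowd and a sensor log stripped of identifiers are examples. Such an eavesdropper has an identification problem of its own, which becomes harder as the population grows. It can attack this problem by linking scans to templates, by linking scans to each other, and by eliminating the scans of people it has already recognized. A natural question is how much secrecy the CS-BIS retains against all of these attacks together.

The linking problem by itself is known as database alignment. Thresholds for two databases were found in \cite{cmk} and \cite{sge}, and Wang and Hu \cite{wh} recently treated several Gaussian databases. These results say when the hidden permutations can be recovered under a given source law. For our question one must know how much information leaks on both sides of the threshold, and one of the databases is the output of an arbitrary encoder. That anonymity can produce secrecy is a familiar idea in cryptography \cite{ikos}. To our knowledge, its effect on the capacity region of a BIS has not been studied.

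In this paper, we characterize the capacity region of the CS-BIS of \cite{vy} under the conditions that
\begin{enumerate}[label=\arabic*)]
\item the eavesdropper sees the whole database,
\item it also has $K$ unlabeled scans of every member of a population that contains the enrolled individuals,
\item both leakages are measured against this entire view.
\end{enumerate}
The region in \cite{vy} has two equivalent descriptions, with one and with two auxiliary random variables (RVs). In our model they turn into two different regions, and the capacity region is their union. The second region uses the layered binning of \cite{kc}. The first draws secrecy from the size of the population, and this is why enrolling more individuals can lengthen everyone's key.

Sect.\ \ref{sec2} describes the model and Sect.\ \ref{sec3} states the results. Sect.\ \ref{sec4} evaluates the information in the galleries, Sect.\ \ref{sec5} proves the capacity theorem, and Sect.\ \ref{sec6} concludes.

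\section{Notation and Model Descriptions}\label{sec2}

\subsection{Notation}
All alphabets are finite and all logarithms are binary. We write $[a,b]=\{a,\dots,b\}$ and $[x]^+=\max\{x,0\}$, and $\Ex[\xi]^+$ is the expectation of $[\xi]^+$. For a sequence $D^n$, let $D^{t}=(D_1,\dots,D_t)$ and $D_{t}^n=(D_t,\dots,D_n)$. An expression such as $P(A|B)$ means $P_{A|B}$ evaluated at the RVs $(A,B)$. The information density is $\imath(A;B)=\log (P(A|B)/P(A))$.

We often use the following consequence of Jensen's inequality. If $\xi\ge0$ and $\Ex\xi\le1$, then
\begin{align}
\Ex[\log\xi]^+\le\Ex\log(1+\xi)\le1. \label{basic}
\end{align}
In particular, $\Ex[-\imath(A;B)]^+\le1$.

\subsection{Model Descriptions}
Fix a source $P_X$, channels $P_{Y|X}$, $P_{Z|X}$, $P_{T|X}$, an integer $K\ge1$, and a \emph{population rate} $R_G\ge0$. The population has $N=\lceil2^{nR_G}\rceil$ members. Their bio-data sequences $X^n(i)$, $i\in[1,N]$, are independent, each with law $P_X^n$. All channels are memoryless and all uses of them are independent.

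\medskip
\noindent(I) \emph{Enrollment Phase}:

Individuals $1,\dots,M_I$ enroll, where $M_I\le N$. Individual $i$ is scanned through $P_{Y|X}$, which gives $Y^n(i)$, and has an independent secret $S(i)$ that is uniform on $[1,M_S]$. The template is $J(i)=f(Y^n(i),S(i))\in[1,M_J]$. A bar collects a variable over the enrolled individuals, so the database is $\bar J=(J(1),\dots,J(M_I))$.

\medskip
\noindent(II) \emph{Identification Phase}:

An enrolled individual $W$, selected independently of all data and with no assumed prior, is scanned through $P_{Z|X}$. From this scan $Z^n$ the decoder computes $(\widehat W,\widehat S)=g(Z^n,\bar J)$.

\medskip
\noindent(III) \emph{Eavesdropper}:

For each $k\in[1,K]$, every member $i\in[1,N]$ is scanned through $P_{T|X}$, which gives $\bT_k(i)\in\mathcal T^n$. The $k$th \emph{gallery} is an array of length $N$ that holds $\bT_k(i)$ at position $\Pi_k(i)$. The permutations $\Pi_1,\dots,\Pi_K$ are uniform, mutually independent, and independent of everything else. Let $G$ denote the $K$ galleries. The eavesdropper knows the code and observes $(\bar J,G)$.

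In single-letter expressions, $Y,Z,T_1,\dots,T_K$ are conditionally independent given $X$, and $E=(T_1,\dots,T_K)$. Accordingly, $E^n=(\bT_1,\dots,\bT_K)$ denotes the scans of one member. We put
\begin{align}
\tau_K&=KH(T)-H(E)=KI(X;T)-I(X;E),\label{tau}\\
\rho&=\max\{R_G,\;KR_G-\tau_K\}.\label{rho}
\end{align}

\begin{remark}
The number $\rho$ is the rate of the crowd in which one member's scans are hidden. The galleries contain about $2^{nR_G}$ genuine $K$-tuples of scans. They also contain about $2^{n(KR_G-\tau_K)}$ tuples that come from $K$ different members but look genuine.
\end{remark}

\section{Definitions and Main Results}\label{sec3}

\begin{definition}\label{def1}
A nonnegative tuple $(R_I,R_S,R_J,R_L)$ is achievable if, for every $\delta>0$ and all large $n$, some code with $M_I\le N$ satisfies, for all $i\in[1,M_I]$,
\begin{align}
\Pr\{(\widehat W,\widehat S)\ne(i,S(i))\,|\,W=i\}&\le\delta,\label{d1}\\
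\tfrac1n\log M_I&\ge R_I-\delta,\label{d2}\\
\tfrac1n\log M_S&\ge R_S-\delta,\label{d3}\\
\tfrac1n\log M_J&\le R_J+\delta,\label{d4}\\
\tfrac1nI(X^n(i);\bar J\,|\,G)&\le R_L+\delta,\label{d5}\\
\tfrac1nI(S(i);\bar J,G)&\le\delta.\label{d6}
\end{align}
The capacity region $\mathcal R$ is the set of achievable tuples.
\end{definition}

Conditions (\ref{d1})--(\ref{d4}) are those of \cite{vy}, and (\ref{d5}) and (\ref{d6}) reduce to those of \cite{vy} when $T$ is constant. Condition (\ref{d5}) charges the system for what the database adds to the galleries.

Let $\mathcal B_1$ be the set of nonnegative tuples with $R_I\le R_G$ and
\begin{align}
R_I+R_S&\le I(Z;U)-[I(E;U)-\rho]^+,\nonumber\\
R_J&\ge I(Y;U)-I(Z;U)+R_I+R_S,\nonumber\\
R_L&\ge I(X;U)-I(Z;U)+R_I\label{B1}
\end{align}
for some $U$ such that $(Z,E)-X-Y-U$. Let $\mathcal B_2$ be the set of nonnegative tuples with $R_I\le R_G$ and
\begin{align}
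R_I&\le I(Z;V),\nonumber\\
R_S&\le I(Z;U|V)-I(E;U|V),\nonumber\\
R_J&\ge I(Y;U)-I(Z;U)+R_I+R_S,\nonumber\\
R_L&\ge I(X;U)-I(Z;U|V)-[I(E;V)-\rho]^+\label{B2}
\end{align}
for some $U,V$ such that $(Z,E)-X-Y-U-V$.

\begin{theorem}\label{th1}
For the model of Sect.\ \ref{sec2},
\begin{align}
\mathcal R=\mathcal B_1\cup\mathcal B_2.
\end{align}
In $\mathcal B_1$ one may take $|\mathcal U|\le|\mathcal Y|+3$. In $\mathcal B_2$ one may take $|\mathcal V|\le|\mathcal Y|+5$ and $|\mathcal U|\le(|\mathcal Y|+3)(|\mathcal Y|+5)$.
\end{theorem}

\begin{remark}
The two regions protect the secret in different ways. In $\mathcal B_1$, the template and the secret together say so little about the owner's scans that those scans stay hidden in the crowd. In $\mathcal B_2$, the secret is safe even if the scans are found. The first two bounds of $\mathcal B_2$ have the form obtained in \cite{kc}. Theorem \ref{th1} says that no combination of the two ways does better, and in particular no convex hull is taken.
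\end{remark}

Both parts of the proof rest on the next result.

\begin{theorem}\label{th2}
Let $F(i)$ be the output of an arbitrary channel with input $X^n(i)$ and finite output alphabet. The channel is the same for all $i$, and its uses are independent of each other and of the noise and permutations in the galleries. Put
\begin{align}
\Lambda(F)=\Ex\big[\imath(F;E^n)-n\rho\big]^+.
\end{align}
Then, for every $m\in[1,N]$,
\begin{align}
\Big|\tfrac1mI(F(1),\dots,F(m);G)-\Lambda(F)\Big|\le c\,n^{2/3},
\end{align}
where $c$ depends only on $P_X$, $P_{T|X}$, $K$, and $R_G$.
\end{theorem}

The formula does not depend on $m$, so elimination of other members gains nothing to first order. With $F=X^n$ it shows that the galleries alone leak bio-data at rate $[I(X;E)-\rho]^+$. Measuring privacy by $I(X^n(i);\bar J,G)$ would therefore only shift $R_L$ by this constant.

We now draw some consequences. Recall that the region $\mathcal A_1$ of \cite[Theorem 1]{vy} is given by $R_I+R_S\le I(Z;U)$, $R_J\ge I(Y;U)$, and $R_L\ge I(X;U)-I(Z;U)+R_I$. For $0\le R\le I(Y;Z)$, let $C_S(R)$ be the largest achievable $R_S$ when $R_I=R_G=R$ and $R_J,R_L$ are unconstrained. This describes galleries that cover just the enrolled individuals. Indeed, our codes have $M_I=N$ whenever $R_I=R_G$ and $R_S>0$.

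\begin{corollary}\label{cor1}
If $R_G\ge I(X;T)$, then for every $K$,
\begin{align}
\mathcal R=\mathcal A_1\cap\{R_I\le R_G\}.
\end{align}
If the distributions $P_{T|X=x}$ are pairwise distinct, then
\begin{align}
\lim_{K\to\infty}C_S(R)=
\begin{cases}
0,&R<I(X;T),\\
I(Y;Z)-R,&R\ge I(X;T).
\end{cases}\label{jump}
\end{align}
\end{corollary}

\noindent(Proof)~~If $R_G\ge I(X;T)$, then $\rho\ge I(X;E)$ by (\ref{tau}). The positive parts in (\ref{B1}) and (\ref{B2}) vanish, and so $\mathcal B_1$ contains both $\mathcal B_2$ and $\mathcal A_1\cap\{R_I\le R_G\}$. Given a tuple in $\mathcal B_1$, erase $U$ independently with the probability that makes $I(Z;U)=R_I+R_S$. This scales down $I(Y;U)-I(Z;U)$ and $I(X;U)-I(Z;U)$, so the tuple lies in $\mathcal A_1$. This proves the first claim and the second line of (\ref{jump}).

If $R<I(X;T)$, then $\rho=R$ for large $K$. Both regions then give $R_S\le I(Z;U|V)-I(E;U|V)$, with $V$ constant for $\mathcal B_1$. The right-hand side is at most $I(X;U|V,E)\le H(X|E)$, which tends to zero as $K\to\infty$.\qed

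\begin{corollary}\label{cor2}
If $P_{Z|X}$ is less noisy than $P_{E|X}$, then $\mathcal R=\mathcal B_1$ and
\begin{align}
C_S(R)&=I(Y;Z)\nonumber\\
&\quad-\max\big\{R,\;I(Y;E)-[(K-1)R-\tau_K]^+\big\}.\label{cs}
\end{align}
\end{corollary}

\noindent(Proof)~~Take a tuple in $\mathcal B_2$. It satisfies $R_I+R_S\le I(Z;U)$ and $R_I\le\rho$. Since $I(E;V)\le I(Z;V)$, it also satisfies $R_S\le I(Z;U)-I(E;U)$ and
\[
I(Z;V)-[I(E;V)-\rho]^+\ge\min\{I(Z;V),\rho\}\ge R_I.
\]
Hence it lies in $\mathcal B_1$. Since $I(Y;Z|U)\ge I(Y;E|U)$, the choice $U=Y$ maximizes both $I(Z;U)$ and $I(Z;U)-I(E;U)$. This gives (\ref{cs}).\qed

\begin{example}[More individuals, longer keys]
Let $X=Z$ be a uniform bit. Let $P_{Y|X}$ and $P_{T|X}$ be erasure channels with erasure probabilities $0.2$ and $0.5$, and let $K=2$. Then $I(Y;Z)=0.8$, $I(Y;E)=0.6$, and $\tau_2=0.25$, so
\[
C_S(R)=\begin{cases}
0.2,&0\le R\le0.25,\\
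R-0.05,&0.25\le R\le0.425,\\
0.8-R,&0.425\le R\le0.8.
\end{cases}
\]
The secrecy rate is $0.2$ for a single individual and $0.375$ for each of $2^{0.425n}$ individuals.
\end{example}

\begin{example}[Both regions are needed]
Let $X=Y=T$ be a uniform bit, let $P_{Z|X}$ erase with probability $1/2$, and let $K=1$ and $R_G=1/2$. Then $I(Z;U)=I(E;U)/2$. In the $(R_I,R_S)$-plane, $\mathcal B_1$ projects onto the triangle $R_I+R_S\le1/4$ and $\mathcal B_2$ onto the segment $R_I\le1/2$, $R_S=0$. Thus neither region contains the other, and $\mathcal R$ is not convex. A positive secrecy rate is achievable although the eavesdropper has everybody's exact bio-data.

The region $\mathcal B_2$ also matters for $R_S>0$. Append to $X$ an independent uniform bit that is seen in $Y$ and $Z$ but not in $T$. Then $(R_I,R_S)=(1/2,1)$ is attained in $\mathcal B_2$ with $V=T$ and $U=X$. In $\mathcal B_1$ it would require $I(Z;U)=I(Z;X)=3/2$. This forces $H(X|U)=0$ and $I(E;U)=1>\rho$, so (\ref{B1}) fails.
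\end{example}

\section{Proof of Theorem \ref{th2}}\label{sec4}

In this section, $X^n$, $F$, and $E^n$ refer to member 1, and $\Pi(1)=(\Pi_1(1),\dots,\Pi_K(1))$ is the vector of positions of this member's scans. Implied constants depend only on $P_X$, $P_{T|X}$, $K$, and $R_G$.

\subsection{Locating One Member's Scans}

\begin{lemma}\label{conc}
Let $F$ be a function of an RV $\Omega$, and let the letters of $D^n\in\mathcal D^n$ be conditionally independent given $\Omega$. Then $\theta=-\log P(D^n|F)$ satisfies
\[
\Ex\big(\theta-\Ex[\theta|\Omega]\big)^2\le2|\mathcal D|n.
\]
\end{lemma}

\noindent(Proof)~~Let $D^{\setminus t}$ be $D^n$ without its $t$th letter, and let $\theta_t=-\log P(D^{\setminus t}|F)$. Since $\theta_t$ does not depend on $D_t$, the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\mathrm{Var}(\theta|\Omega)\le\sum_t\Ex[(\theta-\theta_t)^2|\Omega]$. Now $\theta-\theta_t=-\log P(D_t|D^{\setminus t},F)$. Its second moment is at most $2|\mathcal D|$ because $p\log^2p\le2$ for $0<p\le1$.\qed

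\begin{lemma}\label{list}
Let $\Gamma=[n\rho-\imath(F;E^n)]^+$. There are an RV $\Theta$ with $H(\Theta)=O(\log n)$ and a list $\mathcal L\subseteq[1,N]^K$, determined by $(G,F,\Theta)$, such that $\Pi(1)\in\mathcal L$ always and
\begin{align}
\Ex\big[\log|\mathcal L|-\Gamma\big]^+=O(n^{2/3}).\label{listsize}
\end{align}
\end{lemma}

\noindent(Proof)~~For $A\subseteq[1,K]$, write $\bT_A=(\bT_k)_{k\in A}$ and
\[
\theta_A=-\log P(\bT_A|F,\bT_{A^c}),\qquad\theta=\theta_{[1,K]}.
\]

\emph{Step 1: Later scans are easier to predict.} We claim that
\begin{align}
\Delta:=\sum_A\Big[\theta_A-\frac{|A|}K\theta\Big]^+\quad\text{has}\quad\Ex\Delta=O(\sqrt n).\label{Delta}
\end{align}
Let $\Omega=(X^n,F)$ and $e_k=\Ex[-\log P(\bT_B|F)\,|\,\Omega]$ for $|B|=k$. The scans are exchangeable given $\Omega$, so $e_k$ does not depend on the choice of $B$. Put $d_k=e_k-e_{k-1}$, where $e_0=0$. By Lemma \ref{conc}, $\theta_A$ is within $O(\sqrt n)$ in mean absolute value of $e_K-e_{K-|A|}$, the sum of the last $|A|$ of $d_1,\dots,d_K$. Moreover,
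\[
d_{k+1}-d_k=\Ex\bigg[\log\frac{P(\bT_{k+1}|F,\bT_{[1,k-1]})}{P(\bT_{k+1}|F,\bT_{[1,k]})}\,\bigg|\,\Omega\bigg].
\]
The ratio has mean at most one, so $\Ex[d_{k+1}-d_k]^+\le1$ by (\ref{basic}) and Jensen's inequality. The average of the last $|A|$ increments exceeds the average of all of them by at most $\sum_k[d_{k+1}-d_k]^+$. This proves (\ref{Delta}).

\emph{Step 2: The list.} Let $h_b=H(T_1,\dots,T_b)$. Call $\bt\in(\mathcal T^n)^K$ \emph{regular} if
\[
\big|\log P_{\bT_B}(\bt_B)+nh_{|B|}\big|\le n^{2/3}\quad\text{for all }B\ne\emptyset.
\]
By Chebyshev's inequality, $E^n$ is irregular with probability $O(n^{-1/3})$. In that case let $\Theta$ be a special symbol and let $\mathcal L=[1,N]^K$. This contributes $O(n^{2/3})$ to (\ref{listsize}).

Otherwise let $\Theta=(\lceil\theta_A\rceil)_A$. Let $\mathcal L$ consist of the position vectors at which the galleries hold a regular tuple $\bt$ with $P_{E^n|F}(\bt|F)>0$ and
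\begin{align}
P_{\bT_A|F\bT_{A^c}}(\bt_A|F,\bt_{A^c})\ge2^{-\lceil\theta_A\rceil}\quad\text{for all }A.\label{test}
\end{align}
Then $\Pi(1)\in\mathcal L$. Each $\lceil\theta_A\rceil$ is a nonnegative integer with mean $O(n)$, so $H(\Theta)=O(\log n)$.

\emph{Step 3: Its size.} Condition on $F$, on a regular $E^n$, and on the permutations. A position vector selects scans of some members $i_1,\dots,i_K$. Let $A=\{k:i_k\ne1\}$, and let $\mathcal P$ be the partition of $A$ according to the value of $i_k$. At most $N^{|\mathcal P|}$ vectors have a given pattern $(A,\mathcal P)$.

For such a vector, $\bt_{A^c}=\bT_{A^c}$ is fixed, and at most $2^{\theta_A+1}$ values of $\bt_A$ pass (\ref{test}). Different members are independent, so each value that makes $\bt$ regular occurs with probability at most $\prod_{B\in\mathcal P}2^{-nh_{|B|}+n^{2/3}}$. The logarithm of the expected number of listed vectors with this pattern is therefore at most
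\begin{align}
\theta_A+n\sum_{B\in\mathcal P}(R_G-h_{|B|})+O(n^{2/3}).\label{count}
\end{align}
The sequence $h_b$ is concave, so $R_G-h_b-b(\rho-h_K)/K$ is convex in $b$. By (\ref{rho}) it is nonpositive at $b=1$ and at $b=K$, and hence on all of $[1,K]$. The sum in (\ref{count}) is thus at most $|A|(\rho-h_K)/K$. Regularity of $E^n$ gives $\theta-nh_K\le-\imath(F;E^n)+n^{2/3}$. Consequently (\ref{count}) is at most
\[
\frac{|A|}K\big(n\rho-\imath(F;E^n)\big)+\Delta+O(n^{2/3}).
\]
The number of patterns depends only on $K$, so
\[
\Ex\big[|\mathcal L|\,\big|\,F,E^n\big]\le2^{\Gamma+\Delta+O(n^{2/3})}
\]
for regular $E^n$. Now (\ref{listsize}) follows from (\ref{basic}) and (\ref{Delta}).\qed

\subsection{Bounds on the Mutual Information}

Write $F^m=(F(1),\dots,F(m))$. The $F(i)$ are independent, and they are exchangeable given $G$. Hence $I(F(i);G|F^{i-1})=I(F(i);G,F^{i-1})$ is nondecreasing in $i$, and $I(F^m;G)/m$ is nondecreasing in $m$. It suffices to prove the upper bound for $m=N$ and the lower bound for $m=1$.

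\medskip
\noindent\emph{Upper Bound}:

Let $\Pi=(\Pi_1,\dots,\Pi_K)$. Knowing $(G,\Pi)$ is the same as knowing $\Pi$ and all labeled scans. Thus $H(G,\Pi)=K\log N!+NH(E^n)$, and similarly given $F^N$. It follows that
\begin{align}
I(F^N;G)&=NI(F;E^n)-H(\Pi|G)\nonumber\\
&\quad+H(\Pi|G,F^N).\label{ident}
\end{align}
Relabeling the members by $\Pi_1$ shows that $\Pi_1$ is independent of $G$, so $H(\Pi|G)\ge\log N!$. Also $H(G)\le KNnH(T)$, so $H(\Pi|G)\ge K\log N!-Nn\tau_K$. Since $N!\ge(N/e)^N$, these two bounds give
\[
H(\Pi|G)\ge N(n\rho-K\log e).
\]
By subadditivity over the members and Lemma \ref{list},
\begin{align*}
H(\Pi|G,F^N)&\le NH(\Pi(1)|G,F)\\
&\le N\big(H(\Theta)+\Ex\log|\mathcal L|\big)\\
&\le N\big(\Ex\Gamma+O(n^{2/3})\big).
\end{align*}
Substitute these bounds into (\ref{ident}) and use $x+[-x]^+=[x]^+$ with $x=\imath(F;E^n)-n\rho$. The result is $I(F^N;G)\le N(\Lambda(F)+O(n^{2/3}))$.

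\medskip
\noindent\emph{Lower Bound}:

Let $\mathcal H=\{\imath(F;E^n)>n\rho\}$. Put $(\Pi',E')=(\Pi(1),E^n)$ on $\mathcal H$ and $(\Pi',E')=(\perp,\perp)$ otherwise. Since $E'$ is a function of $(G,\Pi')$,
\[
I(F;G)\ge I(F;E')-H(\Pi'|G).
\]
On $\mathcal H$ we have $\imath(F;E')\ge\imath(F;E^n)$, because the joint probability is unchanged and $P_{E'}\le P_{E^n}$ away from $\perp$. The contribution of $E'=\perp$ to $I(F;E')$ is a nonnegative multiple of a divergence. Hence $I(F;E')\ge\Ex[\mathbf 1_{\mathcal H}\,\imath(F;E^n)]$.

Next take $\Theta$ and $\mathcal L$ from Lemma \ref{list} with a constant in place of $F$, for which $\Gamma=n\rho$. Then
\begin{align*}
H(\Pi'|G)&\le1+H(\Theta)+\Ex\big[\mathbf 1_{\mathcal H}\log|\mathcal L|\big]\\
&\le n\rho\Pr\{\mathcal H\}+O(n^{2/3}).
\end{align*}
Therefore $I(F;G)\ge\Lambda(F)-O(n^{2/3})$.\qed

\section{Proof of Theorem \ref{th1}}\label{sec5}

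From now on, variables without an index of an individual refer to individual 1, $Z^n$ is a scan of this individual, and
\[
F=(J,S).
\]
Theorem \ref{th2} applies to each of $F$, $J$, and $X^n$, since the encoder can be run fictitiously for the members who do not enroll.

\subsection{Achievability (Direct) Part}

\noindent\emph{Overviews}:

We use layered binning as in \cite{kc} and mask the chosen secret with a one-time pad as in \cite{iw} and \cite{vy}. To apply Theorem \ref{th2} we need the information densities of the code, so we work with limits in probability \cite{han}. For sequences of RVs, $\hs(A|D)=c$ means that $-\frac1n\log P(A|D)\to c$ in probability, and $\is(A;D)=\hs(A)-\hs(A|D)$. These limits obey the chain rule. When $A$ takes $2^{O(n)}$ values, the convergence also holds in mean. The following binning lemma is standard.

\begin{lemma}\label{bin}
Let $\hs(L|D)=c$, and let $\phi$ be an independent, uniformly random map into a set of size $2^{nr+o(n)}$. Then $\hs(\phi(L)|D,\phi)=\min\{c,r\}$. If $r>c$, then $L$ can be recovered from $(\phi(L),D,\phi)$ with vanishing error probability.
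\end{lemma}

\noindent(Proof)~~The upper bound follows from $P(\phi(L)|D,\phi)\ge P(L|D)$ and from the size of the range. For the lower bound, fix $c'<c$ and write $P(\phi(L)|D,\phi)=p+q$, where $p$ is the contribution of the values $l$ with $P(l|D)\le2^{-nc'}$. Then $\Ex p\le2^{-nc'}+2^{-nr+o(n)}$ and $\Ex[q/(p+q)]=\Pr\{P(L|D)>2^{-nc'}\}\to0$. Apply Markov's inequality to both. For recovery, search the bin among the at most $2^{n(c+r)/2}$ values with $P(l|D)\ge2^{-n(c+r)/2}$.\qed

\medskip
\noindent\emph{Parameter Settings}:

Fix $\delta>0$ and a tuple in $\mathcal B_1$ or $\mathcal B_2$, together with its auxiliary RVs. If $R_S>0$, take $0<\epsilon<\min\{R_S,\delta\}$ and $M_I=\lceil2^{nR_I}\rceil$. If $R_S=0$, take $\epsilon=0$ and $M_I=\lceil2^{n(R_I-\delta)}\rceil$. Let $r_3=R_S-\epsilon$ and $M_S=\lceil2^{nr_3}\rceil$.

For $\mathcal B_1$, let $V$ be constant and put
\[
r_1=0,\qquad r_2=I(Y;U|Z)+R_I+\epsilon.
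\]
For $\mathcal B_2$, put
\[
r_1=I(Y;V|Z)+R_I,\qquad r_2=I(Y;U|V,Z)+\epsilon.
\]
In both cases,
\begin{gather}
I(Y;V|Z)\le r_1\le I(Y;V),\quad r_2\ge I(Y;U|V,Z)+\epsilon,\label{r12}\\
r_1+r_2+r_3=I(Y;U|Z)+R_I+R_S\le I(Y;U).\label{r123}
\end{gather}

\noindent\emph{Random Code Generation}:

By the covering lemma \cite{egk}, applied to a superposition codebook with slowly vanishing slack, there are functions $L_1,L_2$ of $Y^n$ and codewords $v^n(L_1),u^n(L_2)$ with the following properties. The index $L_1$ is a function of $L_2$. The two indices take $2^{nI(Y;V)+o(n)}$ and $2^{nI(Y;U)+o(n)}$ values. The joint type of $(v^n(L_1),u^n(L_2),Y^n,X^n,Z^n,E^n)$ tends to $P_{VUYXZE}$ in probability.

Let $D$ be $X$, $Z$, $E$, or a constant. We claim that
\begin{align}
\hs(L_1|D^n)=I(Y;V|D),\quad\hs(L_2|D^n)=I(Y;U|D).\label{quant}
\end{align}
Indeed,
\[
P(L_2|D^n)=\frac{P(Y^n|D^n)}{P(Y^n|L_2,D^n)}=\frac{P(L_2)P(D^n|L_2)}{P(D^n)}.
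\]
By counting indices and conditionally typical sequences, the normalized negative logarithms of $P(Y^n|L_2,D^n)$, $P(L_2)$, and $P(D^n|L_2)$ are asymptotically at most $H(Y|U,D)$, $I(Y;U)$, and $H(D|U)$ in probability. The first fraction then gives the lower bound in (\ref{quant}), and the second gives the upper bound. The argument for $L_1$ is the same.

Draw independent random maps $\phi_j$ into $[1,\lceil2^{nr_j}\rceil]$, and put $B_1=\phi_1(L_1)$, $B_2=\phi_2(L_2)$, and $B_3=\phi_3(L_2)$. Apply Lemma \ref{bin} first to $\phi_1$. Then apply it to $\phi_2$ and to $(\phi_2,\phi_3)$, with $(B_1,\phi_1)$ added to the side information. With the maps in the conditioning, we obtain
\begin{align}
\hs(B_1|D^n)&=m_D:=\min\{r_1,I(Y;V|D)\},\nonumber\\
\hs(B_1,B_2|D^n)&=\min\{m_D+r_2,\,I(Y;U|D)\},\nonumber\\
\hs(B_1,B_2,B_3|D^n)&=\min\{m_D+r_2+r_3,\,I(Y;U|D)\}.\label{hash}
\end{align}
By (\ref{r12}), $\hs(L_2|B_1,Z^n)=I(Y;U|V,Z)\le r_2-\epsilon$. So if $R_S>0$, then $L_2$ is recoverable from $(B_1,B_2,Z^n)$. These are finitely many statements of convergence in probability, and we fix a sequence of maps for which all of them hold.

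\medskip
\noindent\emph{Encoding (Enrollment)}:

The template is $J=(B_1,B_2,S\oplus B_3)$, where $\oplus$ is addition modulo $M_S$. Conditions (\ref{d2})--(\ref{d4}) hold for large $n$ by the parameter settings and (\ref{r123}).

Each of $S$ and $S\oplus B_3$ is independent of $(Y^n,D^n)$. Hence $\imath(J;D^n)=\imath(B_1,B_2;D^n)$ and $\imath(F;D^n)=\imath(B_1,B_2,B_3;D^n)$. By (\ref{r12})--(\ref{hash}), $\hs(B_1,B_2)=r_1+r_2$ and $\hs(B_1,B_2,B_3)=r_1+r_2+r_3$. The bounds (\ref{r12}) remain true with $X$ in place of $Z$, so $\hs(B_1,B_2|D^n)=I(Y;U|D)$ for $D\in\{Z,X\}$. Therefore
\begin{align}
I(S;J)&=\log M_S-H(B_3|B_1,B_2)=o(n),\label{sj}\\
\is(J;Z^n)&=R_I+\epsilon,\label{jz}\\
\is(J;X^n)&=I(X;U)-I(Z;U)+R_I+\epsilon.\label{jx}
\end{align}

\noindent\emph{Decoding (Identification) and Error Probability}:

If $M_I>1$, the decoder looks for the unique $i$ for which the information density of $P_{JZ^n}$, evaluated at $(J(i),Z^n)$, exceeds $\log M_I+\sqrt n$. The true individual passes with probability tending to one by (\ref{jz}). Every other template is independent of $Z^n$ and passes with probability at most $2^{-\sqrt n}/M_I$. If $R_S>0$, the decoder then recovers $L_2$, computes $B_3$, and removes the mask. Thus (\ref{d1}) holds.

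\medskip
\noindent\emph{Analysis of Secrecy-Leakage}:

We have
\begin{align}
I(S(i);\bar J,G)&\overset{\rm(a)}\le\tfrac1{M_I}I(\bar S;\bar J,G)\nonumber\\
&=I(S;J)+\tfrac1{M_I}\big(I(\bar F;G)-I(\bar J;G)\big)\nonumber\\
&\overset{\rm(b)}=\Lambda(F)-\Lambda(J)+o(n),\label{sec}
\end{align}
where
\begin{enumerate}[label=(\alph*)]
\item holds by the independence of the secrets and symmetry,
\item follows from (\ref{sj}) and Theorem \ref{th2}.
\end{enumerate}
For $\mathcal B_1$, (\ref{hash}) and (\ref{B1}) give
\[
\is(F;E^n)=[R_I+R_S-I(Z;U)+I(E;U)]^+\le\rho,
\]
so $\Lambda(F)=o(n)$. For $\mathcal B_2$, the bound on $R_S$ gives $r_2+r_3\le I(Y;U|V,E)$. Then (\ref{hash}) gives
\begin{align}
\is(F;E^n)&=\is(J;E^n)=r_1-m_E\nonumber\\
&=[R_I-I(Z;V)+I(E;V)]^+,\label{je}
\end{align}
so $\Lambda(F)-\Lambda(J)=o(n)$. In both cases (\ref{d6}) holds.

\medskip
\noindent\emph{Analysis of Privacy-Leakage Rate}:

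Let $\bar X$ collect the enrolled bio-data sequences. By independence, symmetry, and the Markov chain $\bar J-\bar X-G$,
\begin{align*}
I(X^n(i);\bar J|G)&\le\tfrac1{M_I}I(\bar X;\bar J,G)-I(X^n;G)\\
&=I(X^n;J)-\tfrac1{M_I}I(\bar J;G)\\
&\quad+\tfrac1{M_I}I(\bar X;G)-I(X^n;G)\\
&=I(X^n;J)-\Lambda(J)+o(n).
\end{align*}
The last step uses Theorem \ref{th2} for $J$ and for $X^n$. For $\mathcal B_1$, (\ref{d5}) follows from (\ref{jx}) and $\Lambda(J)\ge0$. For $\mathcal B_2$, by (\ref{jx}) and (\ref{je}), the last line divided by $n$ tends to
\begin{multline*}
I(X;U)-I(Z;U)+\epsilon\\
+R_I-[R_I-I(Z;V)+I(E;V)-\rho]^+.
\end{multline*}
This is nondecreasing in $R_I$. Replacing $R_I$ by $I(Z;V)$ shows that it is at most $R_L+\epsilon$, so (\ref{d5}) holds.\qed

\subsection{Converse Part}

Let $(R_I,R_S,R_J,R_L)$ be achievable, and take codes that satisfy Definition \ref{def1} with $\delta=\delta_n\to0$. Since $M_I\le N$, we have $R_I\le R_G$.

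For sequences of real RVs, write $\xi\lesssim\eta$ if $\Ex[\xi-\eta]^+=o(n)$, and $\xi\approx\eta$ if $\Ex|\xi-\eta|=o(n)$. These relations survive conditioning on events whose probabilities are bounded away from zero. We first express the requirements in this form. We then condition on whether the template lets the eavesdropper locate its owner's scans.

\medskip
\noindent\emph{Analysis of Identification, Secrecy, and Template Rates}:

Let $\gamma=\log M_I-\sqrt n$, and let $P'$ be the law under which $Z^n$ is independent of the database. Given $W=i$, the likelihood ratio of $(\bar J,Z^n)$ with respect to $P'$ is $2^{\imath(J(i);Z^n)}$. Hence
\[
1-\delta_n\le\Pr\{\imath(J;Z^n)>\gamma\}+2^\gamma P'\{\widehat W=i\}.
\]
Averaging over $i$ shows that the first term tends to one. With (\ref{basic}) and (\ref{d2}), this gives
\begin{align}
nR_I\lesssim\imath(J;Z^n).\label{c1}
\end{align}

The other templates are independent of $(S,J,Z^n)$. So data processing and Fano's inequality give
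\[
H(S|J,X^n)\le H(S|J,Z^n)\le1+\delta_n\log M_S.
\]
Since $I(S;J)\le n\delta_n$ and $I(S;Z^n|J)=O(n)$, it follows that $\log M_S=O(n)$ and that both entropies are $o(n)$. Also $\Ex|\imath(S;J)|\le I(S;J)+2=o(n)$. For $D\in\{Z,X\}$ we therefore have
\begin{align}
&\imath(F;D^n)-\imath(J;D^n)\nonumber\\
&\quad=\log M_S-\imath(S;J)+\log P(S|J,D^n)\approx\log M_S.\label{c2}
\end{align}

Since $S$ is independent of $Y^n$, we have $\imath(F;Y^n)\le-\log P(J|S)$. Applying (\ref{basic}) to $1/(M_JP(J|S))$ gives
\begin{align}
\imath(F;Y^n)\lesssim nR_J.\label{c3}
\end{align}

\noindent\emph{Analysis of Secrecy- and Privacy-Leakage}:

Let $\alpha=\imath(F;E^n)$ and $\beta=\imath(J;E^n)$. By Theorem \ref{th2} and (\ref{d6}), the difference $[\alpha-n\rho]^+-[\beta-n\rho]^+$ has mean $I(S;G|J)+o(n)=o(n)$. Its negative part has mean at most $\Ex[\beta-\alpha]^+\le1$ by (\ref{basic}). So its positive part has mean $o(n)$, and
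\begin{align}
\alpha\lesssim\max\{n\rho,\beta\}.\label{c4}
\end{align}

Let $\zeta=\imath(J;X^n)-[\beta-n\rho]^+$. By (\ref{basic}), $0\lesssim\imath(J;X^n)$ and $\beta\lesssim\imath(J;X^n)$. Moreover, $I(X^n;J)-I(J;G)=I(X^n;J|G)\le I(X^n;\bar J|G)$. Theorem \ref{th2} and (\ref{d5}) thus give
\begin{align}
0\lesssim\zeta,\qquad\Ex\zeta\le nR_L+o(n).\label{c5}
\end{align}

\noindent\emph{Splitting Into Two Cases}:

Let $\beta^*=\Ex[\beta|Y^n,F]$. Lemma \ref{conc} with $\Omega=(Y^n,F)$, applied to $P(E^n|J)$ and to $P(E^n)$, shows that $\beta\approx\beta^*$. Define
\[
\mathcal C_1=\{\beta^*\le n\rho\},\qquad\mathcal C_2=\{\beta^*>n\rho\}.
\]
Along some subsequence, one of these events, which we call $\mathcal C$, has probability bounded away from zero and satisfies
\begin{align}
\Ex[\zeta|\mathcal C]\le nR_L+o(n).\label{c6}
\end{align}
To see this, pass to a subsequence on which $\Pr\{\mathcal C_1\}$ converges. If the limit is $0$ or $1$, take the event whose probability tends to one and use both parts of (\ref{c5}). Otherwise, take an event on which the conditional mean of $\zeta$ is at most $\Ex\zeta$ for infinitely many $n$.

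Let $\tilde P$ be the law conditioned on $\mathcal C$, and let $\tilde H$ and $\tilde I$ be computed under $\tilde P$. Such a change of measure is a known device in converse proofs \cite{tw}. The event $\mathcal C$ depends only on $(Y^n,F)$. Therefore $(X^n,Z^n,E^n)$ is still generated from $Y^n$ through the memoryless channel $P_{XZE|Y}$, independently of $F$.

For $A\in\{J,F\}$ and $D\in\{Y,X,Z,E\}$, we have
\begin{align}
\Ex[\imath(A;D^n)|\mathcal C]=nH(D)-\tilde H(D^n|A)+o(n).\label{tilt}
\end{align}
Indeed, $-\log P(D^n)\approx nH(D)$. Also, $\Ex[-\log P(D^n|A)|\mathcal C]$ exceeds $\tilde H(D^n|A)$ by a conditional divergence, which lies between $0$ and $-\log\Pr\{\mathcal C\}$. On a further subsequence, the limits
\[
\mu(A;D)=\lim\tfrac1n\Ex[\imath(A;D^n)|\mathcal C]
\]
exist.

\begin{lemma}\label{single}
There are RVs with $(Z,E)-X-Y-U-V$, within the cardinality bounds of $\mathcal B_2$, such that for $D\in\{Y,X\}$,
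\begin{gather}
\mu(J;Z)\le I(Z;V),\qquad\mu(F;Z)\le I(Z;U),\label{s1}\\
\mu(J;Z)-\mu(J;E)=I(Z;V)-I(E;V),\label{s2}\\
\mu(F;Z)-\mu(F;E)=I(Z;U)-I(E;U),\label{s3}\\
\mu(F;D)-\mu(F;Z)\ge I(D;U)-I(Z;U).\label{s4}
\end{gather}
\end{lemma}

\noindent(Proof)~~Let $V_t=(J,Z^{t-1},E_{t+1}^n)$ and $U_t=(V_t,S)$. Under $\tilde P$ we have $(Z_t,E_t)-X_t-Y_t-U_t-V_t$. The chain rule and the telescoping of $\tilde H(Z^t,E_{t+1}^n|J)$ give
\begin{align*}
\tilde H(Z^n|J)&\ge\textstyle\sum_t\tilde H(Z_t|V_t),\\
\tilde H(Z^n|J)-\tilde H(E^n|J)&=\textstyle\sum_t\{\tilde H(Z_t|V_t)-\tilde H(E_t|V_t)\}.
\end{align*}
The same holds with $(F,U_t)$ in place of $(J,V_t)$. For $D\in\{Y,X\}$, let $U'_t=(F,Z^{t-1},D_{t+1}^n)$. Telescoping again,
\begin{align*}
&\tilde H(D^n|F)-\tilde H(Z^n|F)\\
&\quad=\textstyle\sum_t\{\tilde H(D_t|U'_t)-\tilde H(Z_t|U'_t)\}\\
&\quad\overset{\rm(c)}=\textstyle\sum_t\{\tilde H(D_t|U_t,U'_t)-\tilde H(Z_t|U_t,U'_t)\}\\
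&\quad\overset{\rm(d)}\le\textstyle\sum_t\{\tilde H(D_t|U_t)-\tilde H(Z_t|U_t)\},
\end{align*}
where
\begin{enumerate}[label=(\alph*),start=3]
\item holds because $E_{t+1}^n-U'_t-(D_t,Z_t)$,
\item holds because the chain $(U_t,U'_t)-D_t-Z_t$ implies $\tilde I(U'_t;Z_t|U_t)\le\tilde I(U'_t;D_t|U_t)$.
\end{enumerate}
Let $Q$ be independent and uniform on $[1,n]$, and put $V=(V_Q,Q)$ and $U=(U_Q,Q)$.

We reduce the alphabets by the support lemma \cite[Appendix C]{egk}. First, $|\mathcal Y|+5$ values of $V$ suffice to preserve the law of $Y_Q$, the conditional entropies of $Z_Q,E_Q$ given $V$, and those of $Y_Q,X_Q,Z_Q,E_Q$ given $U$. Then, for each value of $V$, $|\mathcal Y|+3$ values of $U$ suffice to preserve the conditional law of $Y_Q$ and the last four entropies.

The type of $Y^n$ tends to $P_Y$ in probability under $\tilde P$, so the law of $Y_Q$ tends to $P_Y$. Take a limit point of the reduced joint laws. By (\ref{tilt}) and the continuity of entropy, it satisfies (\ref{s1})--(\ref{s4}).\qed

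\medskip
\noindent\emph{Derivation of the Rate Bounds}:

Conditioning (\ref{c1})--(\ref{c3}) on $\mathcal C$ gives
\begin{gather}
R_I\le\mu(J;Z),\qquad\mu(F;Y)\le R_J,\label{m1}\\
R_S\le\mu(F;Z)-\mu(J;Z)=\mu(F;X)-\mu(J;X).\label{m2}
\end{gather}
In particular $R_I+R_S\le\mu(F;Z)$. With (\ref{s4}), we obtain
\begin{align}
R_J&\ge I(Y;U)-I(Z;U)+R_I+R_S,\label{m3}\\
\mu(J;X)&\ge I(X;U)-I(Z;U)+\mu(J;Z).\label{m4}
\end{align}
Inequality (\ref{m3}) is the template bound of both regions.

Suppose that $\mathcal C=\mathcal C_1$. Since $\beta\approx\beta^*$, (\ref{c4}) gives $\mu(F;E)\le\rho$, and (\ref{c6}) gives $\mu(J;X)\le R_L$. By (\ref{s1}) and (\ref{s3}),
\[
R_I+R_S\le\mu(F;Z)\le I(Z;U)-[I(E;U)-\rho]^+.
\]
By (\ref{m1}) and (\ref{m4}), $R_L\ge I(X;U)-I(Z;U)+R_I$. The tuple lies in $\mathcal B_1$. These bounds involve only $P_Y$ and four conditional entropies given $U$, so the support lemma reduces $|\mathcal U|$ to $|\mathcal Y|+3$.

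Suppose that $\mathcal C=\mathcal C_2$. Now (\ref{c4}) gives $\mu(F;E)\le\mu(J;E)$, and (\ref{c6}) gives $\mu(J;X)-\mu(J;E)+\rho\le R_L$. By (\ref{m1}) and (\ref{s1}), $R_I\le I(Z;V)$. By (\ref{m2}), (\ref{s2}), and (\ref{s3}),
\begin{align*}
R_S&\le\mu(F;Z)-\mu(F;E)-\mu(J;Z)+\mu(J;E)\\
&=I(Z;U|V)-I(E;U|V).
\end{align*}
By (\ref{m4}) and (\ref{s2}),
\begin{align*}
R_L&\ge I(X;U)-I(Z;U)+I(Z;V)-I(E;V)+\rho\\
&\ge I(X;U)-I(Z;U|V)-[I(E;V)-\rho]^+.
\end{align*}
The tuple lies in $\mathcal B_2$.\qed

\section{Conclusion and Future Works}\label{sec6}

We determined the capacity region of the discrete memoryless CS-BIS with noisy enrollment against an eavesdropper who holds the database and $K$ unlabeled galleries. The shuffling enters the region only through the crowd rate $\rho$, and every achievable tuple is attained by one of two kinds of code. Identification and secrecy compete for the decoder's information, as in \cite{iw} and \cite{vy}. A larger population also hides each member's scans, and this second effect can be the stronger one.

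Our results use weak secrecy, keep $K$ fixed as $n$ grows, and assume that all galleries are taken through the same channel. Strong secrecy and galleries of unequal quality remain open. It would also be interesting to find how fast $K$ may grow with $n$ before the first claim of Corollary \ref{cor1} fails.

\end{document}
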